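# The Exact Cost of Consistency at the Jump Positions in Jump-Preserving Curve Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve estimator that is consistent in the entire design space must be consistent at the jump positions themselves. This article determines what that requirement costs. The regression function is piecewise $C^2$ with finitely many jumps, its values at the jumps follow a known convention such as right continuity, and the errors are i.i.d. with mean 0 and finite variance. Without the requirement, the expected integrated error near the jumps can be kept at $O(1/n)$. For an equally spaced design, we prove that every estimator that is strongly consistent at the jumps has error at least $(\Lambda-o(1))\log n/n$ along a subsequence of sample sizes, for almost every choice of jump positions. The constant $\Lambda$ is given explicitly by Kullback-Leibler divergences. For squared error, normal errors and right continuity, it is $2\sigma^2$ per jump, whatever the jump magnitude. For a growing sample with a uniform random design, $\log n$ is replaced by $\log\log n$. A procedure that knows neither the error distribution nor the number of jumps attains these bounds and converges almost surely at every point.

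**Key Words:** Jump-preserving curve fitting; Kullback-Leibler divergence; Lower bound; Nonparametric regression; Strong consistency.

## 1 Introduction

Local smoothers blur the jumps of a regression curve, and jump-preserving procedures are designed to avoid this. A natural formal goal for such a procedure is convergence to the true curve at every point, including the jumps. This article shows that the goal conflicts with fitting the jumps as sharply as possible, and measures the conflict exactly.

Consider the model
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $\epsilon_1,\epsilon_2,\dots$ are i.i.d. with mean 0 and variance $\sigma^2<\infty$. The function $f$ has jumps at $s_1<\dots<s_m$ in $(0,1)$. Put $s_0=0$ and $s_{m+1}=1$. On $(s_j,s_{j+1})$, $f$ equals a function $\phi_j\in C^2[0,1]$, and $f$ is continuous at 0 and 1. The jump magnitudes are $d_j=\phi_j(s_j)-\phi_{j-1}(s_j)\ne0$.

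Almost sure statements depend on how samples of different sizes are related. We treat two schemes, each with its own scale $\ell_n$.

- **(E)** For each $n$, the design is $x_i=i/(n+1)$. Here $\ell_n=\log n$.
- **(G)** The points $x_1,x_2,\dots$ are i.i.d. uniform on $(0,1)$ and independent of the errors, and the sample grows by one pair at a time. Here $\ell_n=\log\log n$.

Qiu (2003) fits one line on each side of a point by kernel-weighted least squares and reports the fit with the smaller residual sum of squares. Theorem 3.3 of that paper asserts strong consistency at every point, and its part (ii) includes the jump positions. At those points the assertion fails. Take scheme (E) with $n$ even, normal errors, a symmetric kernel, and a step from 0 to 1 at $x=1/2$. At $1/2$ the two residual sums of squares are independent and identically distributed, so each side is chosen with probability $1/2$. The fitted value converges in distribution to a fair coin on $\{0,1\}$, however $f(1/2)$ is defined.

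Unless $s_j$ is a design point, the distribution of the data does not involve $f(s_j)$, so a convention is needed. We fix a known $\theta\in[0,1]$ and assume that
$$f(s_j)=\phi_{j-1}(s_j)+\theta d_j. \tag{1.2}$$
The values $\theta=0,1/2,1$ give left continuity, the midpoint convention and right continuity. Let $\mathcal F_\theta$ be the class of all such $f$, with $m$ arbitrary.

Under (1.2), the combination of the left and right fits with weights $1-\theta$ and $\theta$ converges in probability at every point. However, it blurs each jump over a whole bandwidth. Procedures that locate the jumps first can confine the damage to intervals of length $O_P(1/n)$. Since the jump positions form a null set, one might expect to have both properties at once. We show that this is impossible for normal errors and many others. For every error distribution in (1.1), we find the exact cost of strong consistency on the scale $\ell_n/n$.

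In the literature, one-sided fits were used for jump preservation by McDonald and Owen (1986), Hall and Titterington (1992), Qiu (2003) and Gijbels, Lambert and Qiu (2007). The rate $O_P(1/n)$ for jump positions is classical (Loader 1996; Müller and Song 1997). Boysen *et al.* (2009) proved the almost sure rate $O(\log n/n)$ for step functions with sub-Gaussian errors. Korostelev (1997) studied large deviations of change-point estimators. Confidence sets for a change point were constructed by Siegmund (1988) and, without distributional knowledge, by Dandapanthula and Ramdas (2025). These results concern the position of a jump. We know of no earlier result on the cost of recovering the curve at that position.

Several ideas below are borrowed. A delay equal to a logarithm divided by a Kullback-Leibler divergence appears in Lorden (1971), and Theorem 3.2(ii) is an analogue of that bound. The two scales are those of Erdős and Rényi (1970) and Farrell (1964). We use a truncated likelihood ratio argument familiar from scan statistics (cf. Dümbgen and Spokoiny 2001), and Bahadur's (1964) device of shifting the parameter under an integral. The main new point is that almost sure convergence at the jumps, with no rate and no uniformity assumed, forces a sharp bound on the integrated error. Moreover, this bound can be attained adaptively.

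The procedure is described in Section 2. The lower and upper bounds are stated in Section 3 and evaluated for several error distributions in Section 4. Section 5 lists some remaining questions. Proofs are in the appendices.

## 2 The Curve Fitting Procedure

The procedure surrounds each jump by a short interval and reports the value prescribed by (1.2) throughout that interval. Relabel the sample so that $x_1<\dots<x_n$, and put $x_i=0$ for $i\le0$ and $x_i=1$ for $i>n$. Let $\lambda=\lambda_n$ be a tuning parameter with $\lambda_n\to\infty$ and $\lambda_n\le\log n$. Define
$$b=\lceil n^{1/2}\rceil,\quad k=\lceil n^{4/5}(\log n)^{1/5}\rceil,\quad \nu=\lceil5\log n\rceil,\quad q=\lceil\lambda^2\rceil .$$

*Preliminary positions.* For $b<t\le n-b+1$, let
$$\Delta_t=\frac1b\sum_{i=0}^{b-1}(\arctan y_{t+i}-\arctan y_{t-1-i}).$$
Call $t$ a peak if $|\Delta_t|>n^{-1/5}$ and $t$ is the smallest maximizer of $|\Delta_{t'}|$ over $|t'-t|\le2b$. Denote the peaks by $t_1<\dots<t_{\hat m}$, and put $t_0=0$ and $t_{\hat m+1}=n+1$. If some $t_{j+1}-t_j$ is below $2k$, or if $n$ is too small for the following steps to be defined, the fitted curve is 0.

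*Fits between the jumps.* Segment $j$ consists of the observations with $t_j+2b<i<t_{j+1}-2b$. Given $x$, take the $k$ observations of this segment nearest to $x$. Deal them in order into $\nu$ groups, and fit a least squares line to each group. Let $\tilde f_j(x)$ be the median of the $\nu$ fitted values at $x$, truncated to $[-\log n,\log n]$. This is the median-of-means device of Nemirovsky and Yudin (1983).

*Intervals around the jumps.* List as $\psi_1,\psi_2,\dots$ the continuous piecewise-linear functions that have finitely many vertices, all rational, and are constant on both tails. Let $\Psi_n$ consist of those $\psi_i$ whose index, supremum norm and Lipschitz constant are all at most $\log\lambda$. For $\psi\in\Psi_n$, put
$$M_j^+(\psi)=\frac1b\sum_{i=t_j+b+1}^{t_j+2b}e^{\psi(y_i)},\qquad M_j^-(\psi)=\frac1b\sum_{i=t_j-2b}^{t_j-b-1}e^{\psi(y_i)}.$$
An index $t$ with $|t-t_j|\le2q$ is marked *left* if, for some $1\le u\le q$ and some $\psi\in\Psi_n$,
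$$\sum_{i=t}^{t+u-1}\psi(y_i)\ge u\log M_j^+(\psi)+\lambda+\sqrt\lambda. \tag{2.1}$$
This is strong evidence that the block starting at $t$ does not lie to the right of the jump. The index is marked *right* if the same holds with the sum over $t-u<i\le t$ and with $M_j^-$. In addition, $t_j-2q$ is always marked left and $t_j+2q$ is always marked right.

Let $\alpha_j$ be the largest left-marked index minus 1. Let $\beta_j$ be the smallest right-marked index plus 1, or $\alpha_j+1$ if that is larger. With $\beta_0=0$ and $\alpha_{\hat m+1}=n+1$, the fitted curve is
$$\hat f_n(x)=\begin{cases}\tilde f_j(x), & x_{\beta_j}\le x\le x_{\alpha_{j+1}},\\ (1-\theta)\tilde f_{j-1}(x)+\theta\tilde f_j(x), & x_{\alpha_j}<x<x_{\beta_j}.\end{cases} \tag{2.2}$$

## 3 The Cost of Strong Consistency

Let $\mu_t$ be the distribution of $\epsilon_1+t$, and let
$$\kappa(t)=\int\log\frac{d\mu_t}{d\mu_0}\,d\mu_t,$$
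with $\kappa(t)=\infty$ if $\mu_t$ is not absolutely continuous with respect to $\mu_0$. Then $\kappa(t)>0$ for $t\ne0$. Fix $p\ge1$. The error of an estimator $\hat f_n$ near the jumps is measured by
$$L_n=\int_{D_n}|\hat f_n(x)-f(x)|^p\,dx,\qquad D_n=\{x\in[0,1]:\min_j|x-s_j|\le n^{-2/3}\}.$$
The relevant constant, with $1/\infty=0$, is
$$\Lambda_p=\sum_{j=1}^m|d_j|^p\left\{\frac{\theta^p}{\kappa(-d_j)}+\frac{(1-\theta)^p}{\kappa(d_j)}\right\}. \tag{3.1}$$

For the lower bounds, fix a continuous function $g$, an integer $m\ge1$ and nonzero $d_1,\dots,d_m$. For $\mathbf s=(s_1,\dots,s_m)$ with $0<s_1<\dots<s_m<1$, let
$$f_{\mathbf s}(x)=g(x)+\sum_jd_j\{I(x>s_j)+\theta I(x=s_j)\}.$$
Write $P_{\mathbf s}$ and $E_{\mathbf s}$ for probability and expectation when $f=f_{\mathbf s}$. In Theorems 3.1 and 3.2, $\hat f_n$ is any jointly measurable function of $x$ and the sample. It may depend on $g$, the $d_j$ and the error distribution.

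Let $T_N=\{n:\ell_N\le\ell_n<\ell_N+\log2\}$. This is the range $N\le n<2N$ under (E) and $N\le n<N^2$ under (G). Let $w_N(n)$ be the probability weights on $T_N$ proportional to $1/n$.

**Theorem 3.1** Assume scheme (E) or (G). Let $S$ be the set of $\mathbf s$ for which $\hat f_n(s_j)\to f_{\mathbf s}(s_j)$, $P_{\mathbf s}$-a.s., for all $j$. Then, for every $c<\Lambda_p$,
$$\lim_{N\to\infty}\sum_{n\in T_N}w_N(n)\int_SP_{\mathbf s}\Big\{\frac n{\ell_n}L_n\le c\Big\}\,d\mathbf s=0. \tag{3.2}$$
In particular, for Lebesgue almost every $\mathbf s\in S$,
$$\limsup_{n\to\infty}\frac n{\ell_n}E_{\mathbf s}L_n\ge\Lambda_p. \tag{3.3}$$

By (3.2), the cost is paid at most sample sizes and with probability close to one. Weak consistency is cheaper, but it also has a cost.

**Theorem 3.2** Assume scheme (E) or (G). Let $S$ be a measurable set, and put $\pi_n=\max_jP_{\mathbf s}\{|\hat f_n(s_j)-f_{\mathbf s}(s_j)|>\eta\}$.

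(i) Suppose that each $\mu_{d_j}$ is equivalent to $\mu_0$, and that $\pi_n\to0$ for all $\mathbf s\in S$ and $\eta>0$. Then $\int_SP_{\mathbf s}\{nL_n\le c\}\,d\mathbf s\to0$ for every $c<\infty$.

(ii) Suppose that $\lambda_n\to\infty$, $\lambda_n\le\log n$, and $\pi_n=O(e^{-\lambda_n})$ for all $\mathbf s\in S$ and $\eta>0$. Then $\int_SP_{\mathbf s}\{nL_n/\lambda_n\le c\}\,d\mathbf s\to0$ for every $c<\Lambda_p$.

The procedure of Section 2 attains these bounds.

**Theorem 3.3** Assume model (1.1) with a fixed $f\in\mathcal F_\theta$, under scheme (E) or (G). Let $\hat f_n$ be given by (2.2), and let $r_n=(\log n/n)^{2/5}$. There is a constant $C$ for which the following hold. Here $U_n$ consists of $s_1,\dots,s_m$ and all points of $[0,1]$ at distance at least $C(\log n)^2/n$ from every jump.

(i) $P\{\sup_{U_n}|\hat f_n-f|>Cr_n\}=O(\lambda_n^{-3}e^{-\lambda_n})$.

(ii) $\limsup_n (n/\lambda_n)EL_n\le\Lambda_p$. If $p>5/2$, this remains true with $D_n$ replaced by $[0,1]$.

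(iii) Take $\lambda_n=\ell_n$. Under (G), recompute the estimator only at the sample sizes $n_i=\lceil\exp(i/\log i)\rceil$, $i\ge3$. Then (ii) still holds, and almost surely $\sup_{U_n}|\hat f_n-f|\le Cr_n$ for all large $n$. Hence, with probability one, $\hat f_n(x)-f(x)=O(r_n)$ for every $x\in[0,1]$.

(iv) The simpler estimator that switches from $\tilde f_{j-1}$ to $\tilde f_j$ at $x_{t_j}$ has $EL_n=O(1/n)$. If $p>5/2$, this too remains true with $D_n$ replaced by $[0,1]$.

If $g\in C^2[0,1]$, every $f_{\mathbf s}$ belongs to $\mathcal F_\theta$. Thus $\Lambda_p$ is the exact optimal constant in (3.3) among estimators that are strongly consistent in the entire design space. For $p>5/2$, it is also the leading constant of the risk over the whole interval. Part (iii) gives convergence at every point, as sought by Qiu (2003), and improves the rate $o(n^{-2/5}\log n\log\log n)$ stated there. Since $\lambda_n$ may diverge arbitrarily slowly, Theorem 3.2(i) cannot be strengthened to any specific rate.

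Neither qualification in (3.3) can be dropped. Given a point $s^*$, one may collapse $(x_{\alpha_j},x_{\beta_j})$ to $s^*$ whenever it contains $s^*$. This preserves consistency and removes the cost of a jump at $s^*$, so an exceptional null set is needed. Under (E), strong consistency holds whenever $\sum_n\lambda_n^{-3}e^{-\lambda_n}<\infty$. This permits $\lambda_n=o(\log n)$ along a sparse subsequence, so the upper limit cannot be replaced by a lower limit.

## 4 Examples

For normal errors, $\kappa(t)=t^2/(2\sigma^2)$ and
$$\Lambda_2=2m\sigma^2\{\theta^2+(1-\theta)^2\}.$$
The cost per jump is $2\sigma^2$ under one-sided continuity and $\sigma^2$ under the midpoint convention. No convention removes it. It does not depend on $d_j$, because a smaller jump must be surrounded by a longer interval.

For double exponential errors, $\kappa(t)=\rho-1+e^{-\rho}$ with $\rho=\sqrt2|t|/\sigma$. The contribution of a large jump to $\Lambda_2$ grows linearly in its magnitude. Normal errors are therefore not least favorable among errors with a given variance.

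For centered exponential errors, $\kappa(t)=t/\sigma$ when $t>0$ and $\kappa(t)=\infty$ when $t<0$. An upward jump contributes $(1-\theta)^2\sigma d_j$ to $\Lambda_2$, which vanishes under right continuity but not under left continuity.

For bounded errors, $\Lambda_p=0$. The procedure then has $EL_n=o(\ell_n/n)$, without being told that the errors are bounded.

## 5 Concluding Remarks

We have shown that a requirement at finitely many unknown points changes the attainable integrated error, and we have found the exact constant. Several questions remain. First, the results are asymptotic for a fixed curve. The procedure was built to attain the constant, and its finite-sample behavior has not been studied. Second, when $\Lambda_p=0$ we have not determined the order of the cost. Third, for surfaces the error along jump curves can dominate the global squared error. Consistency on those curves may then affect the global rate, which we have not investigated.

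## Appendix

### A Proof of Theorems 3.1 and 3.2

We prove the three statements together. For Theorem 3.1, put $\lambda_n=\ell_n$. For Theorem 3.2, let $w_N$ be the point mass at $n=N$, and in part (i) put $\lambda_n=1$. Let $P$ be the joint law of the design and the error sequence.

Fix $j$, $\eta>0$ and $a>0$, and write $\kappa=\kappa(-d_j)$. Except in Theorem 3.2(i), we require $a\kappa<1$. If $\kappa=\infty$, the corresponding term of (3.1) is zero and needs no proof.

**Step 1. Moving a jump.** Fix $\mathbf s\in S$, and put $\delta_n=a\lambda_n/n$. Let $B_n$ be the set of indices $i\le n$ whose design points at sample size $n$ lie in $(s_j,s_j+\delta_n)$. Under (G), the indices are those of the order of arrival. Let $Q_n$ be obtained from $P$ by giving the errors with indices in $B_n$ the law $\mu_{-d_j}$. Then
$$Z_n=\frac{dQ_n}{dP}=\prod_{i\in B_n}\frac{d\mu_{-d_j}}{d\mu_0}(\epsilon_i).$$
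Let $F_n$ be the event $|\hat f_n(s_j)-f_{\mathbf s}(s_j)|>\eta$, where the data are generated from $f_{\mathbf s}$.

Let $\mathbf s^{(n)}$ be $\mathbf s$ with $s_j$ replaced by $s_j+\delta_n$. Outside a null set of $\mathbf s$, almost surely neither $s_j$ nor $s_j+\delta_n$ is a design point. For large $n$, the sample generated from $f_{\mathbf s}$ under $Q_n$ then has the law of the sample generated from $f_{\mathbf s^{(n)}}$ under $P$. Also $f_{\mathbf s}(s_j)=f_{\mathbf s^{(n)}}(s_j)+\theta d_j$. Therefore
$$Q_n(F_n)=P_{\mathbf s^{(n)}}\{|\hat f_n(s_j)-f_{\mathbf s^{(n)}}(s_j)-\theta d_j|>\eta\}. \tag{A.1}$$
In the next two steps we show that
$$\sum_nw_N(n)Q_n(F_n)\to0. \tag{A.2}$$

**Step 2. Proof of (A.2) for Theorem 3.2.** The size $|B_n|$ is within 1 of $(n+1)\delta_n$ under (E), and is binomial with mean $a\lambda_n$ under (G). For any $T>0$,
$$Q_n(F_n)\le TP(F_n)+Q_n(Z_n>T). \tag{A.3}$$
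In part (i), $|B_n|$ is tight, so $Z_n$ is tight under $Q_n$. Let $n\to\infty$ and then $T\to\infty$ in (A.3).

If $\lambda_n\to\infty$, then $|B_n|/\lambda_n\to a$ in probability. Under $Q_n$ and given the design, $\log Z_n$ is a sum of $|B_n|$ i.i.d. variables with mean $\kappa$. Fix $\xi\in(a\kappa,1)$. The weak law of large numbers gives
$$Q_n(Z_n>e^{\xi\lambda_n})\to0. \tag{A.4}$$
For part (ii), take $T=e^{\xi\lambda_n}$ in (A.3).

**Step 3. Proof of (A.2) for Theorem 3.1.** Here no rate for $P(F_n)$ is available. We first claim that
$$\sum_{n,n'}w_N(n)w_N(n')P(B_n\cap B_{n'}\ne\emptyset)=O(\ell_Ne^{-\ell_N}). \tag{A.5}$$
Under (E), $B_n$ lies in an interval with left end $(n+1)s_j$ and length at most $3a\ell_N$. An overlap therefore requires $|n-n'|\le3a\ell_N/s_j$. Since $w_N(n)\le2/N$, (A.5) follows.

Under (G), for $n\le n'$, the overlap probability is at most $n\delta_{n'}\le2a\ell_Nn/n'$. Put $H=\sum_{n\in T_N}1/n\ge\log N=e^{\ell_N}$. The left side of (A.5) is at most
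$$\frac{4a\ell_N}{H^2}\sum_{n'\in T_N}\sum_{n\le n'}\frac1{n'^2}\le\frac{4a\ell_N}H.$$

Now put $Z_n'=Z_nI(Z_n\le e^{\xi\ell_n})$, $\bar Z=\sum w_N(n)Z_n$ and $\bar Z'=\sum w_N(n)Z_n'$. Let $X$ denote the design. Then $E(\bar Z\mid X)=1$, and $E(\bar Z-\bar Z')\to0$ by (A.4).

Given $X$, the variables $Z_n'$ and $Z_{n'}'$ are independent when $B_n$ and $B_{n'}$ are disjoint. Otherwise their covariance is at most $2e^{\xi\ell_N}$, since $Z_n'\le2e^{\xi\ell_N}$ and $E(Z'_{n'}\mid X)\le1$. By (A.5),
$$E\,\mathrm{Var}(\bar Z'\mid X)=O(\ell_Ne^{-(1-\xi)\ell_N})\to0.$$
It follows that
$$E|\bar Z-1|\le2E(\bar Z-\bar Z')+\{E\,\mathrm{Var}(\bar Z'\mid X)\}^{1/2}\to0.$$
Let $G_N=\bigcup_{n\ge N}F_n$. Strong consistency at $s_j$ gives $P(G_N)\to0$. Hence
$$\sum_nw_N(n)Q_n(F_n)\le E\{\bar ZI(G_N)\}\le P(G_N)+E|\bar Z-1|\to0.$$

**Step 4. From one point to an interval.** We may assume that $S$ has positive measure. Draw $n$ from $w_N$, draw $\mathbf s$ uniformly from $S$, and generate the data from $f_{\mathbf s}$. Convergence in probability below refers to this experiment as $N\to\infty$. Let
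$$R(a)=(\hat f_n-f_{\mathbf s})(s_j-a\lambda_n/n).$$

Integrate (A.2) over $S$ by bounded convergence, use (A.1), and substitute $\mathbf s^{(n)}$ for $\mathbf s$ in each integral. The domain becomes a translate of $S$. Its symmetric difference with $S$ has measure tending to zero, because translation is continuous in $L^1$. Since $\eta$ is arbitrary, $R(a)\to\theta d_j$ in probability for each admissible $a$.

Let $a_0=1/\kappa$, or let $a_0$ be any positive number in Theorem 3.2(i). By Fubini's theorem and bounded convergence,
$$\int_0^{a_0}(|\theta d_j|^p-|R(a)|^p)^+\,da\to0$$
in probability. Consequently,
$$\frac n{\lambda_n}\int_{s_j-a_0\lambda_n/n}^{s_j}|\hat f_n-f_{\mathbf s}|^p\,dx=\int_0^{a_0}|R(a)|^p\,da\ge a_0|\theta d_j|^p-o_P(1).$$

Repeat the argument with the jump moved to the left and the law $\mu_{d_j}$ on $(s_j-\delta_n,s_j)$. This gives the same bound to the right of $s_j$, with $|(1-\theta)d_j|^p$ in place of $|\theta d_j|^p$ and $\kappa(d_j)$ in place of $\kappa$.

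With probability tending to one, the $2m$ intervals are disjoint and contained in $D_n$. Adding the bounds proves (3.2) and Theorem 3.2(ii). Taking $a_0$ large proves Theorem 3.2(i).

Finally, (3.2) and Fatou's lemma show that $\liminf_nP_{\mathbf s}\{nL_n/\ell_n\le c\}=0$ for almost every $\mathbf s\in S$. Letting $c$ increase to $\Lambda_p$ through a sequence gives (3.3).

### B Proof of Theorem 3.3

Throughout, $n$ is large, and the positive constants $c,C$ may change from line to line. The sample is ordered as in Section 2. Let $\tau_j$ be the first index with $x_{\tau_j}\ge s_j$, and put $\tau_0=0$ and $\tau_{m+1}=n+1$.

We use two properties of the design. First, with probability $1-O(n^{-2})$,
$$\frac v{2n}\le x_{i+v}-x_i\le\frac{2v}n\quad\text{whenever } v\ge(\log n)^2,\ 0\le i\le n+1-v. \tag{B.1}$$
Second, for $v\ge1$,
$$E(s_j-x_{\tau_j-v})\le v/n,\qquad E(x_{\tau_j+v}-s_j)\le(v+1)/n. \tag{B.2}$$
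Both are immediate under (E). Under (G), (B.1) follows from binomial tail bounds and a union bound. For (B.2), the distance from $s_j$ to the $v$th nearest design point on one side is stochastically at most a Beta$(v,n+1-v)$ variable.

In Steps 1 to 4 we condition on a design satisfying (B.1). The constants do not depend on that design. Note that (B.1) implies $\tau_{j+1}-\tau_j\ge cn$.

**Step 1. The peaks.** The function $G(z)=E\arctan(z+\epsilon_1)$ is Lipschitz and strictly increasing. Hence $\gamma_j=G(\phi_j(s_j))-G(\phi_{j-1}(s_j))\ne0$. By (B.1), uniformly in $t$,
$$E\Delta_t=\sum_j\gamma_j(1-|t-\tau_j|/b)^++O(n^{-1/2}).$$
By Hoeffding's inequality, $\max_t|\Delta_t-E\Delta_t|\le n^{-1/5}/2$, except with probability at most $2n\exp(-cn^{1/10})$.

On this event, $|\Delta_t|>n^{-1/5}$ is possible only within distance $b$ of some $\tau_j$, and $|\Delta_{\tau_j}|\ge|\gamma_j|/2$. Thus $\hat m=m$, $|t_j-\tau_j|\le b$, and $\gamma_j(\Delta_{t_j}-\Delta_{\tau_j})\ge0$.

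If $|t-\tau_j|=v\le b$, then $b(\Delta_{\tau_j}-\Delta_t)$ is a linear combination of $3v$ of the variables $\arctan y_i$. Its coefficients are bounded by 2, and its mean is $v\gamma_j+O(1+vn^{-1/2})$. A second application of Hoeffding's inequality gives
$$P\{\gamma_j(\Delta_t-\Delta_{\tau_j})\ge0\}\le Ce^{-cv}. \tag{B.3}$$

**Step 2. The fits.** Put $h=k/n$, so that $h^2=O(r_n)$ and $\nu/k=O(r_n^2)$. Consider $k$ consecutive indices strictly between $\tau_j$ and $\tau_{j+1}$, and one of their $\nu$ groups. Its size $r$ is at least $k/(2\nu)$. By (B.1), its lowest and highest quarters are at least $ch$ apart. So $\sum(x_i-\bar x)^2\ge crh^2$ within the group.

Consider the points $x$ within distance $4h$ of all $k$ design points. The least squares weights at $x$ are
$$\frac1r+\frac{(x-\bar x)(x_i-\bar x)}{\sum(x_l-\bar x)^2}.$$
They reproduce linear functions and have bounded absolute sum. The bias for $\phi_j(x)$ is therefore $O(h^2)$. The random part is linear in $x$, and its supremum over these $x$ has second moment $O(1/r)=O(r_n^2)$.

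By Chebyshev's inequality, for large $C$ the line is uniformly within $Cr_n$ of $\phi_j$ with probability at least $15/16$. The groups are independent, so half or more of them fail with probability at most $2^\nu16^{-\nu/2}\le n^{-3}$. There are at most $n$ sets of $k$ consecutive indices.

On the event of Step 1, segment $j$ lies strictly between $\tau_j$ and $\tau_{j+1}$. For $x\in[s_j-h,s_{j+1}+h]$, its $k$ nearest points are within $4h$ of $x$. Hence, outside a further event of probability $O(n^{-2})$,
$$|\tilde f_j-\phi_j|\le Cr_n\quad\text{on }[s_j-h,s_{j+1}+h]\cap[0,1],\ \text{for all } j. \tag{B.4}$$

**Step 3. The reference averages.** Let
$$m_j^+(\psi)=Ee^{\psi(\phi_j(s_j)+\epsilon_1)},\qquad m_j^-(\psi)=Ee^{\psi(\phi_{j-1}(s_j)+\epsilon_1)}.$$
For $\psi\in\Psi_n$, the function $e^\psi$ takes values in $[1/\lambda,\lambda]$ and has Lipschitz constant at most $\lambda^2$. If $0<\pm(i-\tau_j)\le3b$, then $Ee^{\psi(y_i)}=m_j^\pm(\psi)+O(\lambda^2n^{-1/2})$.

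Apply Hoeffding's inequality with deviation $n^{-1/5}$ to every block of $b$ consecutive indices and every $\psi\in\Psi_n$. Since $\lambda\le\log n$, on the event of Step 1 and outside a further event of probability $O(n^{-2})$,
$$|\log M_j^\pm(\psi)-\log m_j^\pm(\psi)|\le1/q,\qquad|\log Ee^{\psi(y_i)}-\log m_j^\pm(\psi)|\le1/q \tag{B.5}$$
for all such $i$ and $\psi$.

Let $A$ be the event that (B.1), the event of Step 1, (B.4) and (B.5) all hold. Unconditionally, $P(A^c)=O(n^{-2})$.

**Step 4. The marks.** Let $V_j$ be the event that $|t_j-\tau_j|\le q$ and $\alpha_j<\tau_j<\beta_j$. On $V_j$ we have $x_{\alpha_j}<s_j<x_{\beta_j}$.

By (B.3), $P(A,\ |t_j-\tau_j|>q)\le Ce^{-c\lambda^2}$. When $|t_j-\tau_j|\le q$, the two automatic marks are on the correct sides, and only indices with $|t-\tau_j|\le3q$ are examined. On $A$, a left mark at $t>\tau_j$ implies, for some $u$ and $\psi$, that
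$$\sum_{i=t}^{t+u-1}\psi(y_i)\ge u\log m_j^+(\psi)+\lambda+\sqrt\lambda-1.$$
For fixed $(t,u,\psi)$, this event does not involve $t_j$. By Markov's inequality and (B.5), its probability is at most $e^{2-\lambda-\sqrt\lambda}$. There are $O(\lambda^5)$ such triples. Right marks at $t<\tau_j$ are treated in the same way. Thus
$$P(A\setminus V_j)=O(\lambda^{-3}e^{-\lambda}). \tag{B.6}$$

Next we bound the length of the interval. The Donsker-Varadhan formula (Dupuis and Ellis 1997, Lemma 1.4.3) states that the Kullback-Leibler divergence of $\mu$ from $\mu'$, finite or not, equals
$$\sup_\psi\Big\{\int\psi\,d\mu-\log\int e^\psi d\mu'\Big\},$$
where the supremum is over bounded continuous $\psi$. Every such $\psi$ is a bounded pointwise limit of functions in our list.

Fix $0<c_-<\kappa(-d_j)$. By this formula, some listed $\psi$ satisfies
$$E\psi(\phi_{j-1}(s_j)+\epsilon_1)-\log m_j^+(\psi)>c_-.$$
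This $\psi$ belongs to $\Psi_n$ for large $n$. Put $u_-=\lceil(\lambda+\sqrt\lambda)/c_-\rceil\le q$. The sum of $\psi(y_i)$ over $\tau_j-u_-\le i<\tau_j$ has mean exceeding $u_-\log m_j^+(\psi)+\lambda+\sqrt\lambda+1$ by at least $c\lambda$. By Hoeffding's inequality, it exceeds that level except with probability $e^{-c\lambda}$. When it does, (2.1) holds at $t=\tau_j-u_-$ on $A\cap V_j$.

Define $u_+$ in the same way from $0<c_+<\kappa(d_j)$. Let $V_j'$ be the part of $V_j$ on which $\alpha_j\ge\tau_j-u_--1$ and $\beta_j\le\tau_j+u_++1$. We have shown that
$$P(A\setminus V_j')=O(e^{-c\lambda}). \tag{B.7}$$

**Step 5. Conclusion.** Let $J_j$ be the smallest closed interval containing $s_j$, $x_{\alpha_j}$ and $x_{\beta_j}$. On $A$, its length is $O(n^{-1/2})$. By (B.4), the error $\hat f_n-f$ is $O(r_n)$ outside $\bigcup_jJ_j$ and is bounded on each $J_j$. On $A\cap V_j$, uniformly in $x$,
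$$\hat f_n(x)-f(x)=O(r_n)+\begin{cases}\theta d_j,&x_{\alpha_j}<x<s_j,\\0,&x=s_j,\\-(1-\theta)d_j,&s_j<x<x_{\beta_j}.\end{cases} \tag{B.8}$$
On this event $|J_j|=O((\log n)^2/n)$ by (B.1). Together with (B.6), this proves (i).

For (ii), we split the expected loss into four parts.

- The event $A^c$ contributes $O((\log n)^pn^{-2})$, by the truncation of the fits.
- On $A$, the points outside $\bigcup_jJ_j$ contribute $O(n^{-2/3}r_n^p)=o(1/n)$. Over all of $[0,1]$ they contribute $O(r_n^p)$, which is $o(1/n)$ when $p>5/2$.
- On $A\cap V_j'$, by (B.8) and (B.2), the interval $J_j$ contributes at most
$$\left\{\frac{|\theta d_j|^p}{c_-}+\frac{|(1-\theta)d_j|^p}{c_+}+o(1)\right\}\frac\lambda n.$$
- Put $W(v)=x_{\tau_j+v}-x_{\tau_j-v}$. On $A$ we have $|J_j|\le W(|t_j-\tau_j|+2q+1)$. Given the design, (B.3) and (B.7) bound the contribution of $J_j$ on $A\setminus V_j'$ by
$$Ce^{-c\lambda}W(3q+1)+C\sum_{v>q}e^{-cv}W(v+2q+1).$$
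By (B.2), the expectation of this bound is $o(1/n)$.

Letting $c_-$ and $c_+$ increase to $\kappa(-d_j)$ and $\kappa(d_j)$ proves (ii).

For (iii) under (E), the probabilities in (i) are $O(n^{-1}(\log n)^{-3})$. Under (G), at the sample size $n_i$, they are $O(i^{-1}(\log i)^{-2})$. Both series converge, so the Borel-Cantelli lemma applies. Since $n_{i+1}/n_i\to1$, holding the estimator fixed between the $n_i$ preserves (ii) and only enlarges $C$. Every fixed $x$ belongs to $U_n$ for large $n$, which gives the last assertion.

For (iv), on $A$ the error is bounded, and it is $O(r_n)$ outside the intervals joining $s_j$ to $x_{t_j}$. Such an interval has length at most $W(|t_j-\tau_j|+1)$. By (B.2) and (B.3), its expected length on $A$ is $O(1/n)$. The remaining contributions are bounded as in (ii).
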